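# Eradication Thresholds for Bacterial Micro-Colonies in a Dynamic Network Formation Game

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how strong a sustained treatment must be to disassemble the micro-colonies in the network formation game of Canzian, Zhao, Wong and van der Schaar. We use a continuous-time version of the game with complete information and $K$ bacteria, all of the costly (high) type. The treatment cuts each link at rate $\mu$ and kills each bacterium at rate $\nu$. Killed bacteria are replaced by free ones, and every loss can start a cascade of voluntary departures.

Let $r>1$ be the cost-to-benefit ratio, $\delta$ the spread factor and $h$ the signaling mechanism. If $h(k)=O(k^\alpha)$ with $\alpha<1$, the critical value of $\mu+\nu$ is $(1+o(1))I/\log r$ as $r\to\infty$. Here $I$ is an explicit integral, equal to $\delta^2$ without signaling. If $h(k)\sim mk$ with $m>0$, the treatment fails at every cost when $\mu+2\nu<m$, and succeeds at all large costs when $\mu+2\nu>m$. A successful treatment dissolves every network in expected time $O(\log K)$. Under a failed one, any self-sustaining micro-colony keeps the network alive for a time exponential in $K$, with probability bounded away from zero.

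## I. Introduction

Bacteria that settle on a surface bind to one another with secreted polysaccharides. The resulting micro-colonies can mature into biofilms that are very hard to remove. An established micro-colony can be attacked in two ways: antibiotics kill its cells, and enzymes degrade the material that links them [2]. Both attacks compete with regrowth, because the polysaccharides also guide free cells toward existing aggregates [3].

Canzian, Zhao, Wong and van der Schaar [1] modeled this self-organization as a game. A bacterium pays a fixed cost to belong to a micro-colony. It benefits from every other member, with a discount $\delta$ for each additional link between them. Free bacteria approach a bacterium with $k$ links in proportion to a signal $h(k)$. Controlled disassembly is a stated goal of that work. Its robustness results [1, Theorems 3 and 6], however, concern a single removal of links and give conditions for recovery. They do not say which treatments destroy the network.

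We answer this question for sustained, untargeted treatments. The setting is continuous time, complete information, and a constant population of $K$ high type bacteria with cost-to-benefit ratio $r>1$. Links are cut at rate $\mu$ and bacteria are killed at rate $\nu$, both measured against the meeting rate of a free bacterium. We locate the boundary between extinction in time $O(\log K)$ and survival for time $e^{cK}$.

- **Sublinear signaling (Theorem 1).** If $h(k)=O(k^\alpha)$ with $\alpha<1$, then as $r\to\infty$ the boundary is
$$
\mu+\nu\sim\frac1{\log r}\int_0^\infty\log^+\Big(\delta^2\sum_{n\ge1}\prod_{k=1}^n\frac{h(k)}{h(k)+\lambda}\Big)\,d\lambda .
$$
Without signaling this is $\delta^2/\log r$. Cutting and killing are equally effective.

- **Linear signaling (Theorem 2).** If $h(k)\sim mk$ with $m>0$, then as $r\to\infty$ the boundary is $\mu+2\nu=m$. Killing counts twice as much as cutting, and no increase of the cost makes a treatment below this line work.

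The two cases cover the whole family $h(k)=1+mk$, $m\ge0$, simulated in [1].

The proof has three parts. First, although utilities are discounted by $\delta$, the ability of a tree to hold itself together is governed by the discount $\delta^2$. Second, we find how large the $\delta^2$-discounted size of a tree can become under treatment, and show that trees of nearly that size can raise their own successors. Third, we show that competition for free bacteria, which destroys the monotonicity of the process, does not cause a collapse.

Section II discusses earlier work. Sections III and IV describe the model and the treated game. Section V proves the thresholds, and Section VI concludes.

## II. Related Works

### A. Network formation and cascades

Benefits that decay with distance come from the connections model of Jackson and Wolinsky [4], and myopic dynamics with random meetings from Watts [5]. The game of [1] adds signaling and a cost that is independent of the number of links. Departures then spread as in the unraveling of a $k$-core [6]. General cascades on a given graph are studied in [7]. Our setting differs in that the network regrows while it is attacked. To our knowledge, no eradication threshold was known for this game.

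### B. Random trees and branching processes

Random cutting of recursive trees goes back to Meir and Moon [8]; see also [9]. The closest process is that of Bansaye, Gu and Yuan [10], in which recursive trees grow, lose edges, and are frozen at a rate proportional to their size. Their phase transition is obtained by reducing each tree to its size. This reduction is unavailable here, since both growth and dissolution depend on shape. Branching models of antibiotic treatment such as [11] have no network structure.

We borrow several standard ideas. The transform $\rho$ below appears in the analysis of preferential attachment trees [12]. Grouping generations into blocks to obtain an embedded Galton–Watson process follows Kingman [13] and Biggins [14]. The distinction between logarithmic and exponential lifetimes is the usual one for the contact process [15].

## III. System Model

There are $K$ bacteria, all of the high type of [1]. The network $\mathcal G$ is a forest on them; only singletons create links, so no cycle ever forms. We call each component with at least two bacteria a *micro-colony*. We write $N$ for the number of linked bacteria, $S=K-N$ for the number of singletons, and $d_{ij}$ for graph distance.

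The spread factor is $\delta\in(0,1)$. The cost $c(H)$ and the benefit $f(H)$ matter only through $r=c(H)/f(H)$, and we assume $r>1$. Two singletons then refuse to link, so the empty network is absorbing. We take the micro-colonies present at time $0$ as given and study their fate.

The signaling mechanism $h$ is positive and non-decreasing. Only its ratios matter, so we set $h(0)=1$. We call $h$ *sublinear* if $h(k)=O(k^\alpha)$ for some $\alpha\in[0,1)$, and *linear* if $h(k)/k\to m\in(0,\infty)$.

A *treatment* is a pair $\mu,\nu\ge0$ with
$$a\triangleq\mu+\nu>0 .$$

## IV. Dynamic Network Formation Game Under Treatment

### A. Utility structure

Let
$$X_{\mathcal G}(i)\triangleq\sum_j\delta^{d_{ij}},$$
where $j$ runs over the component of $i$, including $i$. In [1], a singleton has utility $0$ and a linked bacterium has utility $f(H)\,[(X_{\mathcal G}(i)-1)/\delta-r]$.

A linked bacterium is therefore willing to stay exactly when $X_{\mathcal G}(i)\ge1+\delta r$, and we then call it *content*. A singleton is willing to link to $j$ exactly when $X_{\mathcal G}(j)\ge r$, and we then call $j$ *attractive*. A forest is *viable* if all its linked bacteria are content. In a *cascade*, bacteria that are not content drop all their links, one after another, until the forest is viable.

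**Lemma 1.** *A cascade ends in the largest viable subforest, called the core. In a viable forest every micro-colony has more than $r$ bacteria, the neighbor of every leaf is attractive, and adding a leaf to an attractive bacterium preserves viability.*

*Proof:* Adding links to a forest cannot decrease $X$. Hence no bacterium of a viable subforest can be the first of that subforest to leave. The size bound follows from $X(i)\le1+\delta(|\mathcal C|-1)$ in a component $\mathcal C$. The last two claims follow from $X_{\mathcal G}(i)=1+\delta X_{\mathcal G-i}(j)$, which holds for a leaf $i$ with neighbor $j$. ∎

For a vertex $w$ of a rooted tree, let $\mathcal T_w$ consist of $w$ and its descendants, and let $Y_\beta(w)\triangleq\sum_{i\in\mathcal T_w}\beta^{d_{iw}}$.

**Proposition 1.** *Let $\mathcal C$ be a finite rooted tree with at least two vertices.*

1. *If $n$ vertices lie at distance $L$ from $w$, then every vertex within distance $L'$ of $w$ has $X\ge n\delta^{L+L'}$.*
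2. *If $\mathcal C$ is viable and $\delta^2<\beta<1$, then some $w$ has $Y_\beta(w)\ge(1-\delta^2/\beta)\,\delta r$.*

*Proof:* The first part is the triangle inequality. For the second, put $\theta=\delta^2/\beta$. Assign each pair of vertices to its lowest common ancestor and apply the Cauchy–Schwarz inequality:
$$
\delta r|\mathcal C|\le\sum_{i,j}\delta^{d_{ij}}\le\sum_w\Big(\sum_{i\in\mathcal T_w}\delta^{d_{iw}}\Big)^2\le\sum_wY_\beta(w)\sum_{i\in\mathcal T_w}\theta^{d_{iw}}\le\frac{|\mathcal C|}{1-\theta}\max_wY_\beta(w).
$$
The last step uses that a vertex has at most one ancestor at each distance. ∎

An *$s$-star* is a subtree formed by a bacterium, its hub, and $s$ of its neighbors. If $\delta^2s\ge r+1$, part 1 shows that an $s$-star is viable and that all its bacteria are attractive.

### B. The game

The network starts from a viable forest and changes through three kinds of events.

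1. At rate $1$, each singleton $i$ approaches a bacterium $j\ne i$, chosen with probability proportional to $h(\deg j)$. They link if $j$ is attractive.
2. Each link is cut at rate $\mu$.
3. Each bacterium is killed at rate $\nu$ and replaced by a singleton.

After every cut or kill, the network is replaced by its core. The meeting rule and the decisions are those of [1] under complete information. The total meeting rate is proportional to $S$, and the reaction time of a bacterium is neglected.

An attractive bacterium $j$ gains a leaf at rate $\sigma h(\deg j)$, where
$$
\sigma\triangleq\frac{S}{\sum_ih(\deg i)-1}.
$$
As long as the network is nonempty, $\sigma\le1$.

All our comparisons use the following construction. A *member* is a bacterium during one uninterrupted stay in micro-colonies. Root each initial micro-colony arbitrarily, and regard each newcomer as a *child* of the member it joins; we call this event a *birth*. Every member $v$ has three independent clocks:

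- a kill clock of rate $\nu$;
- a cut clock of rate $\mu$, acting on the link to its parent;
- a unit-rate Poisson process $\Pi_v$ of points $(t,z)\in[0,\infty)^2$.

A point $(t,z)$ gives $v$ a child if $v$ is attractive and $z\le\sigma h(\deg v)$ just before time $t$. Each point carries independent clocks for its potential child, and so on recursively.

A ring of the kill clock or the cut clock is a *hit* on $v$. Hits occur at rate $a$, and a hit destroys the link from $v$ to its parent. By Lemma 1, a viable subforest stays in the network as long as none of its members is hit.

### C. Successful and failed treatments

Let $\tau$ be the first time at which the network is empty.

**Definition 1.** The treatment *succeeds* if there is $C$ such that $E\tau\le C\log N(0)$ for every $K$ and every nonempty viable initial network. It *fails* if there is $c>0$ such that
$$\liminf_{K\to\infty}P[\tau\ge e^{cK}]>0$$
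whenever the initial network consists of a fixed nonempty viable forest together with singletons.

To define the critical constant, let $h$ be sublinear. Let $\xi$ start at $0$ and jump from $k$ to $k+1$ at rate $h(k+1)$. Its birth intensity $g(t)\triangleq Eh(\xi(t)+1)$ is non-decreasing and at least $1$. Put
$$
\rho(\lambda)\triangleq\int_0^\infty e^{-\lambda t}g(t)\,dt=\sum_{n\ge1}\prod_{k=1}^n\frac{h(k)}{h(k)+\lambda},
$$
$$
I(\beta)\triangleq\int_0^\infty\log^+(\beta\rho(\lambda))\,d\lambda,\qquad I\triangleq I(\delta^2).\tag{1}
$$
For each $b\in(0,1]$ we have
$$
h(k+1)\le A+bk\qquad(k\ge0)\tag{2}
$$
with $A=O(b^{-\alpha/(1-\alpha)})$, and hence $g(t)\le Ae^{bt}$. Taking $b=1/t$ shows that $g$ grows at most polynomially. Taking $b=\lambda/2$ gives $\rho(\lambda)=O(\lambda^{-1/(1-\alpha)})$ as $\lambda\to0$. Thus $\rho$ decreases continuously from $\infty$ to $0$, and $I(\beta)$ is positive, finite and continuous in $\beta$.

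## V. Evolution of the Treated Network

### A. Eradication

To prove success it suffices to find $T$, independent of $K$ and of the initial network, such that
$$
EN(T)\le N(0)/2.\tag{3}
$$
The Markov property then gives $P[\tau>jT]\le2^{-j}N(0)$.

Fix $A,b>0$ that satisfy (2) and $\kappa\triangleq\mu+2\nu-b>0$. Call the members present at time $0$ *founders*. From the same clocks we build an *upper forest*, which suffers cuts and kills but has no costs and no cascades. Its links are colored.

- The initial links are red.
- A non-founder with $k$ child links gains a blue child link at each point with $z\le h(k+1)$.
- A founder with $k$ blue and $l$ red child links gains a blue one if $z\le A+bk$, and a red one if $A+bk<z\le A+b(k+l)$.

A degree exceeds the number of child links by at most one, and $\sigma\le1$. By induction on the events, the upper forest contains the network.

The next two quantities are computed as if $w$ itself were never killed. Let $B(w)$ be the number of descending blue paths from $w$ at time $T$, including the trivial path. The *blue family* of $w$ consists of $w$ and all members created from it by chains of blue births up to time $T$. Its size is $B^*(w)\ge B(w)$.

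Let $\Gamma$ be the size at time $T$ of a Yule process of rate $A+b$, so that $\Gamma$ is geometric with mean $e^{(A+b)T}$. Given the history up to the birth of $w$, the variable $B^*(w)$ is stochastically at most $\Gamma$. The expected number of members of the upper forest created by time $T$, founders included, is at most $N(0)E\Gamma$.

**Lemma 2.** *The expected number of red links at time $T$ is at most $N(0)e^{-\kappa T}$. If $R$ is the sum of $B(v)$ over their lower ends $v$, then $ER\le N(0)e^{A/a-\kappa T}$.*

*Proof:* Let $R_d(t)$ be the expected number of descending paths made of one red link followed by $d-1$ blue links. Such a path is destroyed at rate $d\mu+(d+1)\nu=ad+\nu$. By the birth rules and (2),
$$
R_1'=-\kappa R_1,\qquad R_d'\le AR_{d-1}+(b-ad-\nu)R_d\quad(d\ge2).
$$
Also $R_1(0)\le N(0)$, and $R_d(0)=0$ for $d\ge2$. Induction gives $R_{j+1}(t)\le N(0)e^{-\kappa t}(A/a)^j/j!$. Sum over $j\ge0$. ∎

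Let $\mathcal C$ be a micro-colony at time $T$, and let $w$ be its top member, the one with no parent in $\mathcal C$. Deleting the red links of $\mathcal C$ shows that
$$
|\mathcal C|\le B(w)+R_{\mathcal C},\tag{4}
$$
where $R_{\mathcal C}$ is the part of $R$ contributed by those links.

**Proposition 2.** *If $h$ is linear and $\mu+2\nu>m$, the treatment succeeds for all $r\ge r_0(h,\mu,\nu)$.*

*Proof:* Choose $b\in(m,\mu+2\nu)$, and then $A$ satisfying (2). Since $|\mathcal C|>r$, (4) gives $|\mathcal C|\le2R_{\mathcal C}+2B(w)\mathbf 1\{B(w)\ge r/2\}$. Hence
$$
\frac{EN(T)}{N(0)}\le2e^{A/a-\kappa T}+2\,E\Gamma\cdot E\big[\Gamma\mathbf 1\{\Gamma\ge r/2\}\big].
$$
Choose $T$ so that the first term is at most $1/4$. The second is at most $1/4$ for large $r$, which proves (3). ∎

The sublinear case needs a sharper estimate. Let $Y_\beta(t)$ denote $Y_\beta(w)$ in the upper forest, for a non-founder $w$ of age $t$ that is never killed.

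**Lemma 3.** *Let $h$ be sublinear, $\varepsilon>0$ and $a=(1+\varepsilon)I/\log r$. There are $\beta\in(\delta^2,1)$ and $\gamma>0$ such that, for each fixed $C$ and all large $r$,*
$$
P\big[Y_\beta(t)\ge r^{1-2\gamma}\big]\le\exp(-r^{\gamma/2})\qquad\text{for all }t\le(\log r)^C .
$$

*Proof:* Choose $\delta^2<\beta<\beta_1<\beta_2<1$ with $I(\beta_2)\le(1+\varepsilon/2)I$ and $\beta_1=(1+\zeta)\beta$, where $\zeta\le1$. Define $\gamma$ by $1-5\gamma=(1+\varepsilon/2)/(1+\varepsilon)$.

*Step 1: the mean.* Let $n_d(t)$ be the expected number of members at depth $d$ below $w$. The births of a member are dominated by those of $\xi$, so
$$
n_d(t)\le\int_0^tg(u)e^{-a(t-u)}n_{d-1}(t-u)\,du,\qquad n_0=1 .
$$
Iterate this inequality. Let $u_1,\dots,u_d$ be the gaps between successive births along a path, and put $u_{d+1}=t-u_1-\dots-u_d$. The exponential factors multiply to $\exp(-a\sum_{j=1}^dju_{j+1})$. Bound $g(u_1)$ by $g(t)$ and integrate $u_2,\dots,u_{d+1}$ over $[0,\infty)$. This gives
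$$
n_d(t)\le\frac{g(t)}{ad}\prod_{j=1}^{d-1}\rho(aj)\le\frac{g(t)}a\,\beta_2^{-(d-1)}e^{I(\beta_2)/a},
$$
where the last step uses that $\rho$ is decreasing. Since $e^{I(\beta_2)/a}\le r^{1-5\gamma}$, for large $r$ we obtain
$$
y(t)\triangleq EY_{\beta_1}(t)\le M\triangleq r^{1-4\gamma}\qquad\text{for }t\le(\log r)^C .
$$

*Step 2: an exponential moment.* Put $D=\lfloor r^\gamma\rfloor$ and $\theta=\zeta/(DM)$. Let $\widetilde Y(t)$ be $Y_\beta(t)$ computed after discarding all but the first $D$ children ever born to each member. We claim that
$$
Ee^{\theta\widetilde Y(t)}\le e^{\theta y(t)}.\tag{5}
$$
We restrict the tree to a finite depth and use induction on that depth; monotone convergence then removes the restriction. Depth $0$ is clear.

Condition on the birth times $t_i$ and the hit times of the children of $w$. The subtrees of the surviving children are independent copies of the same process. By the induction hypothesis and Jensen's inequality, the conditional expectation is at most $e^{\theta+V}$. Here $V=\theta\beta\sum_iy(t-t_i)$, summed over the survivors among the first $D$ children. Since $0\le V\le\zeta$, we have $e^V\le1+(1+\zeta)V$. The branching recursion for $y$ gives $(1+\zeta)EV\le\theta(y(t)-1)$. This proves (5).

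*Step 3: the tail.* By (5), $P[\widetilde Y(t)\ge r^{1-2\gamma}]\le\exp(\zeta-\zeta r^\gamma)$. A given member has more than $D$ births by time $t$ with probability at most
$$P[\mathrm{Poisson}(t\,h(D+1))>D]\le e^{-D},$$
because $t\,h(D+1)=o(D)$. The expected number of members ever created below $w$ is $e^{O(t)}$. Hence $P[Y_\beta(t)\ne\widetilde Y(t)]\le e^{O(t)-D}$, and the lemma follows. ∎

**Proposition 3.** *Let $h$ be sublinear and $\varepsilon>0$. For all large $r$, every treatment with $a\ge(1+\varepsilon)I/\log r$ succeeds.*

*Proof:* The upper forest still contains the network if it ignores some hits. By thinning its clocks we may assume $a=(1+\varepsilon)I/\log r$. Take $b=a/2$, so that $\kappa\ge a/2$, and take $T=(2/a)(2A/a+3)$. Both $A$ and $T$ are bounded by powers of $\log r$.

*Micro-colonies with a red link.* Red links hang from founders, and all links above a founder are red. So the top member $w$ of such a micro-colony is a founder with $l(w)\ge1$ red child links. By (4), these micro-colonies contain at most $R+\sum_wB(w)l(w)$ bacteria.

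The processes defining $B(w)$ and $l(w)$ have autonomous rates and no common jumps, so they are independent. The expected number $Q_d$ of blue paths of length $d\ge1$ from $w$ satisfies $Q_d'\le AQ_{d-1}-(ad/2)Q_d$. Thus $Q_d\le(2A/a)^d/d!$ and $EB(w)\le e^{2A/a}$. By Lemma 2, the expected contribution is at most
$$2N(0)e^{2A/a-aT/2}\le N(0)/4 .$$

*Micro-colonies with only blue links.* Only the top member $w$ can be a founder. Let $\mathcal E_w$ be the event that one of the following holds at time $T$:

- $w$ is a founder with more than $r^\gamma$ blue child links;
- the blue family of $w$ contains a non-founder $v$ with $Y_\beta(v)\ge r^{1-2\gamma}$.

Outside $\mathcal E_w$, every member of the micro-colony has $Y_\beta\le1+r^{1-\gamma}$. For large $r$ this contradicts Proposition 1. So these micro-colonies contain at most $\sum_wB^*(w)\mathbf 1_{\mathcal E_w}$ bacteria.

The number of blue child links of a living founder starts at $0$, rises at rate $A+ak/2$ and falls at rate $ak$. It is dominated by the stationary law of this chain, whose generating function is $(2-x)^{-2A/a}$. Taking $x=3/2$ bounds the probability of the first alternative by $2^{2A/a}(2/3)^{r^\gamma}$. By Lemma 3, the second has probability at most $E\Gamma\cdot\exp(-r^{\gamma/2})$.

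Both $E\Gamma$ and $E\Gamma^2$ are at most $\exp((\log r)^{O(1)})$. By the Cauchy–Schwarz inequality, the expected contribution is at most
$$
N(0)\exp\big((\log r)^{O(1)}-r^{\gamma/2}/2\big)\le N(0)/4
$$
for large $r$. This proves (3). ∎

### B. Growth while singletons are abundant

We now show that weaker treatments allow growth as long as $\sigma$ stays close to $1$. Throughout, "disjoint" means vertex-disjoint.

**Definition 2.** *Stars multiply* if there are $\sigma_0<1$ and $s\ge(r+1)/\delta^2$ such that, for every $\Lambda$, some $T_2$ has the following property. Each $s$-star present at time $0$ is assigned a random collection of disjoint $s$-stars, determined by the clocks on $[0,T_2]$, such that:

- disjoint stars have disjoint collections, whose sizes are i.i.d. with a fixed law of mean at least $\Lambda$;
- if $\sigma\ge\sigma_0$ throughout $[0,T_2]$, all stars in the collections are present at time $T_2$.

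**Proposition 4.** *If $h$ is linear and $\mu+2\nu<m$, stars multiply.*

*Proof:* Choose $\sigma_0<1$ and $b$ with $\mu+2\nu<b<\sigma_0m$. Choose $s\ge(r+1)/\delta^2$ such that $\sigma_0h(k)\ge bk$ for all $k\ge s$.

Follow a set of $k(t)$ links of the hub, ignoring its kill clock for now. Start with the $s$ given links, and add one at each point with $z\le bk(t)$. Each link is lost at rate $a$, through a cut or the death of its other end. As long as the hub lives, $k(t)\ge s$ and $\sigma\ge\sigma_0$, all these links are in the network.

The process $k(t)$ is a supercritical linear birth and death process. It never falls below $s$ with positive probability, and on survival $e^{-(b-a)t}k(t)$ has a positive limit [16, Ch. III]. So for some $c>0$, with probability at least $c$ we have $k(t)\ge\max\{s,ce^{(b-a)t}\}$ for all $t$. Independently, the hub lives to time $t$ with probability $e^{-\nu t}$.

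During $[t,t+1]$, require that the hub and $s$ chosen neighbors receive no hit. Each of the other $k(t)-s$ neighbors is then attractive until it is hit. With a fixed positive probability it is not hit, it gains $s$ children from points with $z\le\sigma_0$, and these are not hit either. The resulting stars are disjoint, and their expected number is at least
$$c'e^{-\nu t}\big(ce^{(b-a)t}-s\big).$$
This tends to infinity because $b-a>\nu$. Disjoint initial stars use disjoint sets of clocks. ∎

Under sublinear signaling we replace the single hub by a deep tree that renews itself. The *scaffold* of a member $w$, with parameters $\sigma_0$ and $L$, is built from the clocks as follows, without regard to costs.

- The root $w$ gains a child at each point of $\Pi_w$ in $[0,1/a]\times[0,\sigma_0]$.
- Any other member of depth less than $L$ gains a child at each point with $z\le\sigma_0h(k)$, where $k$ is its degree in the scaffold.
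- A hit on a member other than $w$ removes that member and its descendants.

**Lemma 4.** *Let $h$ be sublinear and $\varepsilon>0$. There are $\sigma_0<1$ and $p>0$ such that, for every small enough $a$, one can choose $L$ and $T_0\ge1/a$ with the following property. With probability at least $p$, the root receives no hit up to time $T_1\triangleq2T_0+1/a$, and at every time in $[T_0,T_1]$ the scaffold has at least $\delta^{-2L}e^{(I-\varepsilon)/a}$ members at depth $L$.*

*Proof:* *Step 1: constants.* Consider a branching process in which each individual gives birth at the successive rates $\sigma_0h(1),\dots,\sigma_0h(D)$ and then stops. Its transform is
$$
\tilde\rho(\lambda)=\sum_{n=1}^D\prod_{k=1}^n\frac{\sigma_0h(k)}{\sigma_0h(k)+\lambda},
$$
which increases to $\rho$ as $\sigma_0\uparrow1$ and $D\uparrow\infty$. We can therefore fix $\sigma_0$, $D$ and $0<2y<\bar\lambda$ such that
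$$
\delta^2\tilde\rho(\bar\lambda)\ge1,\qquad\int_{2y}^{\bar\lambda}\log(\delta^2\tilde\rho(\lambda))\,d\lambda>I-\varepsilon/4 .
$$
Put $\chi=\log(\bar\lambda/y)$. Fix an integer $\ell$ with $\bar\lambda\chi/\ell<\varepsilon/4$ and $2\ell\log(1/\delta)-\chi\ge\log3$. None of these constants depends on $a$.

Let $\phi(u)\le D^\ell$ be the expected number of individuals of generation $\ell$ born by time $u$. Put $F(\lambda)=\max_{u>0}(\log\phi(u)-\lambda u)$. Then
$$
\tilde\rho(\lambda+y)^\ell=\int_0^\infty(\lambda+y)e^{-(\lambda+y)u}\phi(u)\,du\le\frac{\lambda+y}y\,e^{F(\lambda)} .
$$
Hence
$$
F(\lambda)\ge\ell\log\tilde\rho(\lambda+y)-\chi\ge\log3\qquad(0<\lambda\le\bar\lambda-y).\tag{6}
$$

*Step 2: a schedule.* Put $J=\lfloor(\bar\lambda-2y)/(a\ell)\rfloor$ and $\lambda_i=y+a\ell i$ for $1\le i\le J$. Let $u_i$ attain the maximum in $F(\lambda_i)$. By (6), $u_i\le U\triangleq(\ell\log D)/y$.

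Using $u_j$ as a candidate in $F(\lambda_{j-1})$ gives $F(\lambda_{j-1})\ge F(\lambda_j)+a\ell u_j$. Therefore
$$
a\ell\sum_{j>i}u_j\le F(\lambda_i)-F(\lambda_J).\tag{7}
$$
By (6) and the convergence of Riemann sums, for small $a$,
$$
\sum_{i=1}^J\big(F(\lambda_i)+2\ell\log\delta\big)\ge(I-\varepsilon/2)/a.\tag{8}
$$
Set $L=\ell J+1$ and $T_0=\lceil1/a+JU\rceil$. Then $T_1=O(1/a)$.

*Step 3: one attempt.* Fix an integer $t\in[T_0,T_1]$ and a child $v$ of the root that is not hit by time $T_1+1$. Define $t_J=t$ and $t_{i-1}=t_i-u_i$, so that $t_0\ge1/a$. Starting from $v$, we select members in $J$ stages.

In stage $i$, each selected member runs $\ell$ generations of the branching process of Step 1 during $[t_{i-1},t_i]$. A member with $k$ children in this stage uses the points with $z\le\sigma_0h(k+1)$. If any new member of this run is hit before $t_i$, the run yields nothing. Otherwise we select each member of generation $\ell$ whose path of $\ell$ new members receives no hit during $[t_i,t+1]$. Every selected member belongs to the scaffold until time $t+1$.

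The numbers $Z_i$ of selected members form a Galton–Watson process with stage-dependent offspring laws, each bounded by $D^\ell$. A run has at most $\ell D^\ell$ new members and lasts at most $U$. So the offspring mean $M_i$ satisfies
$$
\log M_i\ge F(\lambda_i)+\lambda_iu_i-a\ell\sum_{j>i}u_j-O(a).
$$
By (6) and (7), $M_i\ge2$ for small $a$. Moreover,
$$\sum_ia\ell\sum_{j>i}u_j=\sum_ja\ell(j-1)u_j\le\sum_j\lambda_ju_j ,$$
so $\log EZ_J\ge\sum_iF(\lambda_i)-O(1)$. By (8), $\frac12EZ_J\ge\delta^{-2L}e^{(I-\varepsilon)/a}$ for small $a$.

The offspring variance in stage $i$ is at most $D^\ell M_i$, so
$$
\frac{EZ_J^2}{(EZ_J)^2}\le1+\sum_{i=1}^J\frac{D^\ell}{M_1\cdots M_i}\le1+D^\ell .
$$
By the Paley–Zygmund inequality, the attempt reaches $Z_J\ge\frac12EZ_J$ with probability at least $p_0=1/(4+4D^\ell)$.

*Step 4: all times.* The number of children of the root that are not hit by time $T_1+1$ is Poisson with mean at least $c/a$. For a fixed $t$ their attempts are independent, so all of them fail with probability at most $e^{-cp_0/a}$. There are $O(1/a)$ values of $t$, and the intervals $[t,t+1]$ cover $[T_0,T_1]$. Hence the bound on the scaffold holds with probability $1-o(1)$. Independently, the root receives no hit with probability $e^{-aT_1}$, which is bounded away from zero. ∎

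A growing scaffold need not be viable by itself. In the next proof, its parent supports it until it is.

**Proposition 5.** *Let $h$ be sublinear and $\varepsilon\in(0,1)$. For all large $r$, stars multiply whenever $a\le(1-\varepsilon)I/\log r$.*

*Proof:* Apply Lemma 4 with $\varepsilon I/2$ in place of $\varepsilon$, and let $n^*$ be the resulting lower bound at depth $L$. For large $r$,
$$
\delta^{2L+1}n^*\ge\delta\,r^{(1-\varepsilon/2)/(1-\varepsilon)}\ge r+1.\tag{9}
$$
Choose $s$ with $\delta^{L+2}s\ge r+1$, and put $\theta_n=1/a+n(T_0+1/a)$. Require that the initial star receives no hit up to time $\theta_0+T_0$. This has positive probability; otherwise assign it the empty collection.

We define *leaders* recursively, with the hub as the leader of generation $-1$. A leader of generation $n\ge0$ is a member $w$ such that:

- it is born to a leader of generation $n-1$ during $[\theta_n-1/a,\theta_n]$, from a point with $z\le\sigma_0$;
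- it is not hit before $\theta_n$;
- its scaffold, started at time $\theta_n$, has the property in Lemma 4.

A leader's scaffold and its successors come from disjoint parts of its process $\Pi_w$. So the leaders form a Galton–Watson process. Its mean is at least $\sigma_0p/(ea)$, which is at least $2$ for large $r$.

We check that the leaders and their scaffolds appear in the network. Let $\mathcal F(t)$ consist of:

- the initial star, until time $\theta_0+T_0$;
- the link from each leader of generation $n\ge0$ to its parent, from its birth until time $\theta_n+T_0$;
- the scaffold of each such leader, during $[\theta_n,\theta_n+T_1]$.

From time $\theta_n+T_0$ on, such a scaffold has at least $n^*$ members at distance $L$ from its own root. Before that time it lies within distance $L+1$ of the parent leader. That parent is either the hub, or has at least $n^*$ members at distance $L$ throughout
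$$[\theta_{n-1}+T_0,\ \theta_{n-1}+T_1]=[\theta_n-1/a,\ \theta_n+T_0].$$
By Proposition 1, (9) and the choice of $s$, every vertex of $\mathcal F(t)$ has $X_{\mathcal F(t)}\ge r+1$. So $\mathcal F(t)$ is viable and all its vertices are attractive.

While $\sigma\ge\sigma_0$, induction on the events gives $\mathcal F(t)\subseteq\mathcal G(t)$. Indeed, every birth in $\mathcal F$ is accepted in $\mathcal G$, links destroyed by the treatment also leave $\mathcal F$, and cascades spare viable subforests.

Finally, consider a leader of generation $n$. With a fixed positive probability it gains $s$ children from points with $z\le\sigma_0$ during $[\theta_n+T_0,\theta_n+T_0+1]$, and none of them is hit in that interval. The resulting stars are disjoint, and their expected number is at least $c2^n$. Take $n$ large. Disjoint initial stars use disjoint sets of clocks. ∎

### C. Persistence in a finite population

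Once the micro-colonies hold a positive fraction of the population, $\sigma$ drops and the constructions above no longer apply. Fragile micro-colonies might then absorb the singletons, let the stars die out, and collapse. The next lemma rules this out.

In this subsection $h(k)\le A_0(k+1)$ for some $A_0$, which holds for both sublinear and linear $h$. Fix $s\ge(r+1)/\delta^2$, and let $Z(t)$ be the largest number of disjoint $s$-stars at time $t$. An event holds *with overwhelming probability* (w.o.p.) if it has probability at least $1-e^{-cK}$ for large $K$, uniformly over viable initial networks.

We use a standard drift estimate. Let $Q(t)\in[0,K]$ increase only by unit jumps at births, at rate $U(t)$. Suppose that hits lower $Q$ by at least certain predictable, uniformly bounded amounts, whose rate-weighted sum is $V(t)$. The compensated sums of these jumps are martingales with bounded jumps and jump rate $O(K)$. By the exponential martingale inequality, on a bounded time interval they stay within any fixed fraction of $K$ w.o.p. Comparison with the linear differential equation then gives, for any fixed $x\ge0$ and $y,\epsilon>0$, w.o.p.,
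$$
U-V\le xK-yQ\ \text{ on }[t_0,t]\quad\Longrightarrow\quad Q(t)\le Q(t_0)e^{-y(t-t_0)}+(x/y+\epsilon)K.\tag{10}
$$

**Lemma 5.** *For every $\eta>0$ there is $T_3$ with the following property. For every $T_4\ge T_3$ there is $c_1>0$ such that, w.o.p., either $N(t)<\eta K$ throughout $[T_3,T_4]$, or $Z(T_4+1)\ge c_1K$.*

*Proof:* *Step 1: singletons do not run out.* If $Q$ is the number of links, then $U\le S\le K-Q$ and $V=aQ$. By (10), after a constant time there are at least $c_2K$ components, counting singletons.

Each micro-colony has a childless member, and a hit on it lowers $N$. So for $Q=N$ we have $U-V\le S-a(c_2K-S)$. By (10), after a further constant time $S\ge c_3K$. Also $\sum_ih(\deg i)\le3A_0K$. Hence there are $t_1$ and $\sigma_1>0$, independent of $T_4$, such that w.o.p. $\sigma\ge\sigma_1$ on $[t_1,T_4+1]$.

*Step 2: secure members produce stars.* Divide this period into grid intervals of a small length $\omega$, to be chosen later. W.o.p. each interval contains at most $2\omega K$ births.

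For a grid interval $\mathcal J$, take the network at its start, delete the links destroyed by the cut and kill clocks during $\mathcal J$, and take the core. Call the attractive members of this core *secure in $\mathcal J$*. By Lemma 1 they are attractive in the network throughout $\mathcal J$.

Condition on the network at the start of $\mathcal J$ and on the hits its members receive during $\mathcal J$. For each secure $v$, consider the event that:

- $\Pi_v$ has $s$ points in $\mathcal J\times[0,\sigma_1]$;
- the corresponding children receive no hit up to time $T_4+1$;
- $v$ receives no hit between the end of $\mathcal J$ and $T_4+1$.

These events are independent, each with probability at least some $q>0$. When $\sigma\ge\sigma_1$ on $\mathcal J$, they produce disjoint $s$-stars at time $T_4+1$. Put $c_1=q\omega/2$. By the Chernoff bound, w.o.p. either $Z(T_4+1)\ge c_1K$ or
$$
\text{every grid interval has at most }\omega K\text{ secure members.}\tag{11}
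$$
It remains to show that, w.o.p., (11) forces $N<\eta K$ on $[T_3,T_4]$.

*Step 3: large degrees are rare.* Fix $t\in[t_1+1,T_4]$, and let $\mathcal J$ be the last complete grid interval before $t$. Call a link present at time $t$ *old* if it was present at the start of $\mathcal J$. At most $4\omega K$ links are not old.

Consider the members of degree at least $2s$ at time $t$. If at least half of the links of such a member are old, then it and its old neighbors are secure in $\mathcal J$. A forest on at most $\omega K$ vertices has at most $\omega K$ links, so these members have total degree at most $4\omega K$. The remaining ones have total degree at most $16\omega K$. Thus members of degree at least $2s$ give birth at total rate at most $40A_0\omega K$.

*Step 4: counting the members.* Call a link *heavy* if it is present at time $t_1+1$, or is created later at a parent of degree at least $2s$. Call the other links *light*. By Step 3 and (10), the number of heavy links satisfies
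$$
W(t)\le\big(e^{-a(t-t_1-1)}+40A_0\omega/a+\epsilon\big)K .
$$

Let $P_d\le K$ be the number of descending paths of $d$ light links, with $P_0=N$. Every member has at most $2s$ light children, so a link lies on at most $(2s)^d$ such paths. For $Q=P_d$ we have $U\le h(2s)P_{d-1}$ and $V=adP_d$, and $P_d(t_1+1)=0$ for $d\ge1$. By (10) and induction, for each fixed $d$ and $\epsilon$, w.o.p.
$$
P_d(t)\le\Big(\frac{(h(2s)/a)^d}{d!}+\epsilon\Big)K .
$$

Put $M=(2s)^d$ and delete the heavy links. The remaining trees of height at least $d$ contain at most $(M+1)P_d$ members. Every other tree has at most $M$ members, and either touches a heavy link or is a whole micro-colony.

Suppose $e^{-aM\omega}\ge1/2$. At a grid time, each micro-colony with at most $M$ members then escapes all hits in the next interval with probability at least $1/2$, independently of the others. If it does, it contains a secure member, by Lemma 1. So (11) implies, w.o.p., that there are at most $4\omega K$ such micro-colonies. At grid times we obtain
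$$
N\le(M+1)P_d+2MW+4M\omega K .
$$

Choose $d$ so that $(M+1)(h(2s)/a)^d/d!\le\eta/8$. Next choose $T_3\ge t_1+2$ so that $2Me^{-a(T_3-t_1-2)}\le\eta/8$. Finally choose $\omega$ and $\epsilon$ small. Then $N\le\eta K/2$ at all grid times in $[T_3-1,T_4]$. Between grid times $N$ grows by at most $2\omega K<\eta K/2$. ∎

**Proposition 6.** *If $h(k)\le A_0(k+1)$ and stars multiply, the treatment fails.*

*Proof:* Take $\sigma_0$ and $s$ from Definition 2. If $N<\eta K$, then $\sigma\ge(1-\eta)/(1+3A_0\eta)$. Choose $\eta$ so that this is at least $\sigma_0$, and take $T_3$ from Lemma 5. Take $T_2$ from Definition 2 with $\Lambda=2e^{a(s+1)(T_3+1)}$, and put $T_4=T_3+T_2$.

Start from $z$ disjoint stars. For the $i$-th star, let $n_i=0$ if it is hit during $[0,T_3]$. Otherwise, let $n_i$ count the stars of its collection for the period $[T_3,T_4]$ that receive no hit during $[T_4,T_4+1]$. The $n_i$ are i.i.d., non-negative, and have mean at least $2$.

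If $N<\eta K$ throughout $[T_3,T_4]$, all the counted stars are present at time $T_4+1$. So by Lemma 5, w.o.p.,
$$
Z(T_4+1)\ge\min\{c_1K,\ n_1+\dots+n_z\}.
$$
Also $P[n_1+\dots+n_z<3z/2]\le e^{-c'z}$ for some $c'>0$.

Apply this to consecutive periods of length $T_4+1$, starting from $z_0$ stars, with targets $z_{j+1}=\min\{\lfloor c_1K\rfloor,\lceil3z_j/2\rceil\}$. The probability of missing one of the first $n$ targets is at most
$$
\sum_{j\ge0}e^{-c'z_0(3/2)^j}+n\,e^{-c''K}.
$$
For a large constant $z_0$, large $K$ and $n=\lfloor e^{c''K/2}\rfloor$, this is at most $1/2$.

Finally, a fixed nonempty viable forest has an attractive member. A prescribed finite sequence of births gives it $s+z_0$ children, and then gives $s$ children to each of $z_0$ of them. This creates $z_0$ disjoint stars. During the sequence, $\sigma\ge1/2$ for large $K$, and the total rate of changes to the network is bounded. So the sequence occurs with probability bounded away from zero. ∎

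### D. The thresholds

**Theorem 1.** *Consider the game of Section IV, with only high type bacteria. Let $\delta\in(0,1)$, let $h(k)=O(k^\alpha)$ for some $\alpha<1$, and let $I$ be given by (1). For every $\varepsilon\in(0,1)$ there is $r_0$ such that, for all $r\ge r_0$:*

1. *every treatment with $\mu+\nu\ge(1+\varepsilon)I/\log r$ succeeds;*
2. *every treatment with $\mu+\nu\le(1-\varepsilon)I/\log r$ fails.*

*Proof:* Part 1 is Proposition 3. Part 2 follows from Propositions 5 and 6. ∎

*Remark 1.* Without signaling, $h\equiv1$, we have $\rho(\lambda)=1/\lambda$ and $I=\delta^2$. The critical dose is then quadratic in the spread factor but only logarithmic in the cost. To leading order, halving $\delta$ lowers it as much as replacing $r$ by $r^4$.

**Theorem 2.** *Consider the game of Section IV, with only high type bacteria, and let $h(k)/k\to m\in(0,\infty)$.*

1. *If $\mu+2\nu>m$, there is $r_0(h,\mu,\nu)$ such that the treatment succeeds for all $r\ge r_0$ and all $\delta\in(0,1)$.*
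2. *If $\mu+2\nu<m$, the treatment fails for all $r>1$ and all $\delta\in(0,1)$.*

*Proof:* Part 1 is Proposition 2. Part 2 follows from Propositions 4 and 6. ∎

*Remark 2.* While singletons are abundant, each link of a large hub recruits new links at rate about $m$. The link is lost when it is cut or when either end is killed, which happens at rate $\mu+2\nu$. A large enough hub covers any cost. Below the line, therefore, neither raising the cost nor reducing the spread can rescue the treatment; either the dose must rise or the signaling must be weakened.

## VI. Conclusion and Future Work

For a high type population in a continuous-time version of the game of [1], we found the large-cost boundary between treatments that disassemble every network quickly and treatments that allow exponentially long survival. Under sublinear signaling the boundary is $\mu+\nu\sim I/\log r$. Under linear signaling it is $\mu+2\nu=m$.

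Several questions remain open. We have not shown that there is a single critical dose at each fixed cost, and we have not treated the line $\mu+2\nu=m$ itself. Superlinear signaling needs other methods, because one hub can then absorb almost all meetings. Finally, low type bacteria can seed new micro-colonies at any time, so in a mixed population the natural goal is to keep the linked fraction of high types small rather than to reach the empty network.
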